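# How far can dependence speed up ordinal comparison? Minimax rates for non-anticipating couplings of symmetric noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that the observed top-$k$ designs of a simulation contain fewer than $r$ of the actual top-$m$ designs. This probability is known to vanish at an exponential rate. We ask how large the exponent can be made by coupling the designs without anticipation, while the law of each design is left unchanged.

We answer this for empirical means of i.i.d. outputs whose noises are unknown real multiples of one symmetric law with all exponential moments. Let $\Lambda^*$ be its rate function, $\Delta$ the normalized gap, and $j=\min(k,m)-r+1$. Apart from one boundary value of $\Delta$, the minimax exponent is $\Lambda^*((2^j-1)\Delta)$, whereas independent simulation guarantees at most $j\Lambda^*(\Delta)$. For normal noise, the benefit of relaxing the goal thus grows like $4^j$ instead of $j$. The optimum is attained by a feedback rule that gives each design either a common random number or its antithetic. For light-tailed regenerative systems, without any symmetry, the normal exponent is optimal in the limit of small gaps.

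## 1. Introduction

Ordinal optimization [10] saves simulation time in several ways. One is to relax the goal, so that the selected designs need only include a few good ones. Another is to simulate the designs together, so that their errors are dependent. This paper measures how much the two devices can achieve in combination.

Dai [5] and Xie [15] established the exponential convergence of ordinal comparison. Xie treated the general goal $(r,k,m)$: at least $r$ of the observed top-$k$ designs should be among the actual top-$m$. He proved that the confidence probability is monotone under relaxation of the goal, and that association improves his exponent when $r=k=m=1$. He left open the effect of dependence for general goals [15, Remark 4.2 and Section 7].

For the selection of the best design, the benefits of positive dependence and of common random numbers were studied by Glasserman and Vakili [8] and by Dai and Chen [6]. For independent errors, Lee, Lau and Ho [12] obtained bounds on the failure probability that decrease exponentially in the sizes of the good and selected sets. Exact exponents for independent designs follow from Cramér's theorem, as in [9]. In the worst case they are linear in the *slack*
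$$j=\min(k,m)-r+1 .$$

We optimize over all non-anticipating couplings. In these, the dependence between the next inputs may be chosen from the whole past, but each design's next input is independent of that past. Our contributions are as follows. Items 1 to 4 concern i.i.d. outputs with symmetric noise having all exponential moments.

1. We construct a coupling, the *sign rule*, whose exponent is $\Lambda^*(D)$ for an explicit distance $D$. One rule serves all means, all noise coefficients and all goals. Exactness requires that $D$ differ from the upper endpoint of the noise.

2. We prove a matching lower bound on the failure probability. No non-anticipating coupling does better when the signs of the noise coefficients are unknown. The minimax exponent at gap $\Delta$ is $\Lambda^*((2^j-1)\Delta)$.

3. For noise bounded by one and $N$ designs, a version of the rule fails with probability at most $\exp(-(2^j-1)^2\Delta^2t/8)$ once the run length $t$ is at least $(24\log(2N)/\Delta)^2$.

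4. Knowing the signs can at most double the factor $2^j-1$. Couplings that are i.i.d. in time cannot achieve a factor above $j^2$.

5. For light-tailed regenerative systems and the classical estimator, the optimal exponent against unknown signs is that of normal noise, in the limit of small gaps.

These results concern the ranking of ordinary sample performance measures, as in [15]. They say nothing about other estimators, such as control variates.

Several ingredients have earlier sources. Common and antithetic streams were combined, for variance reduction, by Kleijnen [11] and by Schruben and Margolin [13]. Non-anticipating couplings are called co-adapted in probability theory, where they have been optimized for meeting times; see [4]. Choosing signs online to control a smooth potential is the method of balancing games [2, 14]. Lemma 3.1 is a signed form of the criterion for complete sequences [3], and the lower bound uses exponential tilting. To our knowledge, the rank-weighted potential, the strategy that matches it and the resulting rates are new.

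Section 2 gives the model. Section 3 analyses the sign rule and Section 4 proves the lower bound. Section 5 examines known signs, absence of feedback and anticipation. Section 6 treats regenerative simulation.

## 2. Index dynamics and couplings

### 2.1. The model

There are $N$ designs. After $t$ steps, design $i$ has the sample performance measure
$$L_i(t)=J_i+\sigma_i\frac{S_i(t)}{t},\qquad S_i(t)=\sum_{n=1}^t\xi_i(n).$$
We call $(J,\sigma)\in\mathbb R^N\times\mathbb R^N$ a *system*. The coefficient $\sigma_i$ may have either sign, since an output may increase or decrease with its input. The systems $(J,s\sigma)$, where $s\in\{-1,1\}^N$ and $(s\sigma)_i=s_i\sigma_i$, are the *orientations* of $(J,\sigma)$.

Except in Sections 4.1 and 6, we assume:

**(A)** Each sequence $\xi_i(1),\xi_i(2),\dots$ is i.i.d. with the same non-degenerate symmetric law $\mu$, and $\Lambda(\lambda)=\log\int e^{\lambda x}\mu(dx)$ is finite for all $\lambda$.

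Let $\Lambda^*(x)=\sup_\lambda\{\lambda x-\Lambda(\lambda)\}$, and let $\bar\xi\le\infty$ be the upper endpoint of $\mu$. We use three standard facts:

- $\Lambda'$ maps $[0,\infty)$ onto $[0,\bar\xi)$;
- $\Lambda^*(\Lambda'(\lambda))=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$;
- $\Lambda^*$ is continuous on $[0,\bar\xi)$ and infinite beyond $\bar\xi$.

For standard normal noise, $\Lambda^*(x)=x^2/2$.

The $m$ designs with the largest $J_i$ are *good* and the others are *bad*. We assume that every good mean is strictly above every bad one. As in [15], $I_t(r,k,m)=1$ if the observed top-$k$ designs include at least $r$ good ones, and $I_t(r,k,m)=0$ otherwise. Ties are broken arbitrarily. We write
$$P_t(J,\sigma)=P[I_t(r,k,m)=0],$$
and call $\lim -t^{-1}\log P_t$ the *exponent*.

Let $1\le r\le\min(k,m)$ and put
$$a=m-r+1,\qquad b=k-r+1,\qquad j=\min(a,b).$$
We assume $b\le N-m$, since otherwise the goal is always met. In particular $N\ge a+b$.

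### 2.2. Couplings

A *coupling* is a joint law of the $N$ input sequences with the prescribed marginal laws. Cut each sequence into batches of length $B$. A coupling is *non-anticipating* if, for some $B\ge1$ and some filtration $(\mathcal F_n)$, the $n$-th batch of each design is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. The dependence between the $n$-th batches of different designs is arbitrary and may depend on $\mathcal F_{n-1}$. When $B>1$, $t$ runs through the multiples of $B$.

Independent simulation and common random numbers are non-anticipating with $B=1$.

A coupling is *unoriented* if its law does not change when any one sequence is multiplied by $-1$. Independent simulation is unoriented.

### 2.3. The distance to failure

For $y\in\mathbb R_+^N$, let $y_{(1)}\ge\dots\ge y_{(N)}$ be its ordered coordinates, and define
$$G(y)=\sum_{l=1}^N2^{l-1}y_{(l)}=\min_\pi\sum_{l=1}^N2^{l-1}y_{\pi(l)}. \tag{1}$$
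The minimum is over permutations, and the equality is the rearrangement inequality. The function $G$ is continuous, positively homogeneous and non-decreasing in each coordinate. Put $K=G(1,\dots,1)=2^N-1$.

Let $\mathcal Y$ be the set of $y\in\mathbb R_+^N$ for which there are a set $A$ of $a$ good designs and a set $A'$ of $b$ bad designs such that
$$|\sigma_i|y_i+|\sigma_{i'}|y_{i'}\ge J_i-J_{i'}\qquad(i\in A,\ i'\in A'). \tag{2}$$
We assume that $\mathcal Y$ is non-empty; otherwise failure is impossible, by Property 2.1 below. The set $\mathcal Y$ is closed and does not contain $0$. Hence
$$D=D(J,\sigma)=\min_{y\in\mathcal Y}G(y)$$
is attained and positive. It is the same for all orientations.

**Property 2.1.** Suppose that the designs are ranked by the values $J_i+\sigma_ie_i$, where $e\in\mathbb R^N$.

a) If the goal is missed, then $(|e_i|)_i\in\mathcal Y$.

b) Let $y\in\mathcal Y$ and $\kappa>1$. If $|e_i|\ge\kappa y_i$ for all $i$, then some orientation misses the goal, however ties are broken.

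*Proof.* a) The top-$k$ set contains at least $b$ bad designs and omits at least $a$ good ones. The values of the former are at least those of the latter, which gives (2).

b) Choose $s$ such that $s_i\sigma_ie_i\le0$ for good designs and $s_i\sigma_ie_i\ge0$ for bad ones. The right side of (2) is positive and $\kappa>1$, so every design of $A'$ is strictly above every design of $A$. A top-$k$ set with $r$ good designs would meet $A$, and would therefore contain $A'$. It would have at least $r+b=k+1$ elements, which is impossible. ∎

Let $\mathcal C(\Delta)$ be the class of systems in which $|\sigma_i|\le1$ for all $i$ and every good mean exceeds every bad mean by at least $\Delta>0$. Any $m$ designs may be the good ones. A *two-level system* has good means $\Delta$, bad means $0$, and all $|\sigma_i|=1$.

**Property 2.2.** For a system in $\mathcal C(\Delta)$, every $y\in\mathcal Y$ satisfies
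$$y_{(j)}+y_{(j+1)}\ge\Delta .$$
Consequently $D\ge(2^j-1)\Delta$, with equality for two-level systems.

*Proof.* Let $y'=\min_Ay_i$ and $y''=\min_{A'}y_i$. By (2), $y'+y''\ge\Delta$. At least $j$ coordinates are at least $\max(y',y'')$, and at least $a+b\ge j+1$ coordinates are at least $\min(y',y'')$. This proves the first claim. It follows that
$$G(y)\ge(2^j-1)y_{(j)}+2^jy_{(j+1)}\ge(2^j-1)\Delta .$$
For a two-level system, take $y=\Delta$ on one of the sets $A,A'$ that has size $j$, and $y=0$ elsewhere. ∎

## 3. The sign rule

### 3.1. Construction

**Lemma 3.1.** Let $p_1,\dots,p_N$ be real numbers with $|p_1|\le1$ and $|p_{l+1}|\le2|p_l|$. Set $\Theta_{N+1}=0$. For $l=N,\dots,1$, choose $\varepsilon_l=\pm1$ with $\varepsilon_lp_l\Theta_{l+1}\le0$, and set $\Theta_l=\Theta_{l+1}+\varepsilon_lp_l$. Then $|\sum_l\varepsilon_lp_l|\le1$.

*Proof.* Let $C_l=1+\sum_{l'<l}|p_{l'}|$. Forward induction gives $|p_l|\le C_l$, because $|p_{l+1}|\le2|p_l|\le|p_l|+C_l=C_{l+1}$. Backward induction then gives $|\Theta_l|\le C_l$, because
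$$|\Theta_l|=\big||\Theta_{l+1}|-|p_l|\big|\le\max\{C_{l+1}-|p_l|,\ |p_l|\}\le C_l .$$
Finally, $C_1=1$. ∎

The rule uses weights with $w_1=1$ and $w_l\le w_{l+1}\le2w_l$, and even convex differentiable functions $\varphi_n$ with $|\varphi_n'|\le1$. Unless stated otherwise,
$$w_l=2^{l-1},\qquad\varphi_n(x)=\sqrt{x^2+n}.$$
Step $n$ is as follows.

1. Order the designs so that $|S_{\pi(1)}(n-1)|\ge\dots\ge|S_{\pi(N)}(n-1)|$.
2. Put $p_l=w_l\,\varphi_n'(S_{\pi(l)}(n-1))$, and take the signs $\varepsilon_l$ of Lemma 3.1.
3. Draw one new variable $Z_n$ with law $\mu$, and set $\xi_{\pi(l)}(n)=\varepsilon_lZ_n$ for all $l$.

The lemma applies because $|\varphi_n'(x)|$ is non-decreasing in $|x|$. Thus $\theta_n=\sum_l\varepsilon_lp_l$ is determined by the past and satisfies $|\theta_n|\le1$.

Since $\mu$ is symmetric, each $\xi_i(n)$ has law $\mu$ given the past. The rule is therefore a non-anticipating coupling with $B=1$. It never uses $J$ or $\sigma$, and with the default parameters it does not use the goal either.

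Finally, we multiply each whole sequence by its own independent fair sign, drawn at time $0$. This changes no $|S_i(t)|$ and makes the coupling unoriented. These signs can be ignored in the rest of this section.

### 3.2. Convergence rate

Write $|S(t)|$ for the vector $(|S_i(t)|)_i$. The next theorem shows that $G(|S(t)|)$, although its weights sum to $2^N-1$, satisfies the large deviation bound of a single random walk.

**Theorem 3.1.** Under (A) and the sign rule, for every $x\ge0$,
$$\limsup_{t\to\infty}\frac1t\log P[G(|S(t)|)\ge tx]\le-\Lambda^*(x). \tag{3}$$
Hence $\limsup t^{-1}\log P_t(J,\sigma)\le-\Lambda^*(D)$ for every system and every goal. If $D>\bar\xi$, then $P_t(J,\sigma)=0$ for all large $t$.

*Proof.* We first show that
$$\varphi_{n+1}(x+z)\le\varphi_n(x)+\varphi_n'(x)z+R_n(z),\qquad R_n(z)=\min\Big\{\frac{z^2+1}{2\sqrt n},\ 2|z|+1\Big\}. \tag{4}$$
The first bound follows from the concavity of the square root, the identity $\varphi_{n+1}(x+z)^2=\varphi_n(x)^2+2xz+z^2+1$, and $\varphi_n\ge\sqrt n$. The second follows from $\varphi_{n+1}(x+z)\le\varphi_n(x)+|z|+1$ and $|\varphi_n'|\le1$.

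Define the potential
$$V_n=G\big(\varphi_{n+1}(S_1(n)),\dots,\varphi_{n+1}(S_N(n))\big).$$
Then $V_0=K$ and $V_t\ge G(|S(t)|)$. The permutation of step $n$ attains the minimum in (1) for $V_{n-1}$, and gives an upper bound for $V_n$. By (4),
$$V_n\le V_{n-1}+\theta_nZ_n+KR_n(Z_n). \tag{5}$$

Let $\lambda\ge0$. The function $R_n$ is even, $\mu$ is symmetric and $|\theta_n|\le1$. Therefore
$$E\big[e^{\lambda(V_n-V_{n-1})}\mid\mathcal F_{n-1}\big]\le\beta_n:=\int\cosh(\lambda z)\,e^{\lambda KR_n(z)}\mu(dz).$$
By (A) and dominated convergence, $\beta_n\to e^{\Lambda(\lambda)}$. Since $E[e^{\lambda V_t}]\le e^{\lambda K}\beta_1\cdots\beta_t$, we obtain
$$\limsup_{t\to\infty}t^{-1}\log E[e^{\lambda V_t}]\le\Lambda(\lambda).$$
Markov's inequality and optimization over $\lambda$ give (3).

By Property 2.1 a), failure implies $G(|S(t)|)\ge tD$. This gives the second claim. If $\bar\xi<D$, then (5) gives
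$$V_t\le K+\bar\xi t+K(\bar\xi^2+1)\sqrt t<tD$$
for large $t$, so failure is impossible. ∎

### 3.3. A finite-time bound

The remainder in (5) carries the factor $2^N-1$. For bounded noise, another choice of parameters gives an exponent of order $4^j\Delta^2$ after a time that is only polylogarithmic in $N$.

**Theorem 3.2.** Assume (A) with $\bar\xi\le1$, and let $t\ge(24\log(2N)/\Delta)^2$. Use the sign rule with
$$w_l=2^{\min(l-1,\,j)},\qquad\varphi_n(x)=\varphi(x)=h\log\Big(1+\frac{\cosh(x/h)}{N}\Big),\qquad h=2\sqrt t .$$
Then every system in $\mathcal C(\Delta)$ satisfies
$$P_t(J,\sigma)\le\exp\big(-(2^j-1)^2\Delta^2t/8\big).$$
Moreover, $P_t(J,\sigma)=0$ if $(2^j-1)\Delta>2$.

*Proof.* Put $C=\cosh(x/h)$. Since $C/(N+C)\le\log(1+C/N)=\varphi/h$, we have
$$|\varphi'|\le\frac{C}{N+C}\le\min\Big\{1,\frac\varphi h\Big\},\qquad0<\varphi''=\frac{NC+1}{h(N+C)^2}\le\frac{C}{h(N+C)}\le\frac{\varphi}{h^2}.$$
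For $|z|\le1$, the first bound gives $\varphi(x+z)\le e^{1/h}\varphi(x)\le2\varphi(x)$. Taylor's formula then yields
$$\varphi(x+z)\le\gamma\varphi(x)+\varphi'(x)z,\qquad\gamma=1+h^{-2}.$$

Let $V_n=\min_\pi\sum_lw_l\varphi(S_{\pi(l)}(n))$. As in (5), $V_n\le\gamma V_{n-1}+\theta_nZ_n$. We have $\gamma^t\le e^{1/4}\le4/3$. Also $V_0\le2^jh$, because $\varphi(0)\le h/N$. Hence
$$\Sigma:=\sum_{n=1}^t\gamma^{-n}\theta_nZ_n\ge\tfrac34V_t-2^jh .$$

Suppose that the goal is missed. Since $\varphi\ge0$ and $\varphi(x)\ge|x|-h\log(2N)$, Properties 2.1 and 2.2 give
$$V_t\ge(2^j-1)\big(t\Delta-2h\log(2N)\big).$$
Using $2^j\le2(2^j-1)$, $4\le3\log(2N)$ and the assumption on $t$, we get
$$\Sigma\ge(2^j-1)\Big[\tfrac34t\Delta-(3\log(2N)+4)\sqrt t\Big]\ge\tfrac12(2^j-1)t\Delta .$$
The variable $\Sigma$ is a sum of $t$ martingale differences bounded by one. The Azuma–Hoeffding inequality gives the first claim, and $\Sigma\le t$ gives the second. ∎

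## 4. A lower bound for all non-anticipating couplings

### 4.1. Steering the inputs

The idea is to bias one design at a time. The coupling may transmit the bias to the other designs, but under (A) it cannot make them drift faster than the biased one.

For later use, in this subsection the $N$ i.i.d. sequences may have different laws, with mean zero and logarithmic moment generating functions $\Lambda_i$. Fix $\lambda>0$ such that all $\Lambda_i$ are finite on $[-2\lambda,2\lambda]$. With extrema taken over all $i$ and $s=\pm1$, put
$$u=\min s\Lambda_i'(s\lambda),\qquad c=\max\big[s\lambda\Lambda_i'(s\lambda)-\Lambda_i(s\lambda)\big],\qquad\bar u=\frac{c+\max\Lambda_i(s\lambda)}{\lambda}.$$
Then $c\ge0$ and $\bar u\ge u$. Under (A),
$$u=\bar u=\Lambda'(\lambda),\qquad c=\Lambda^*(u). \tag{6}$$

A *policy* decides before batch $n$, on the basis of $\mathcal F_{n-1}$, either to *rest* or to *push* one design $i$ in a direction $s=\pm1$.

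**Lemma 4.1.** Fix a non-anticipating coupling, and a policy for each horizon $t$. There are events $E_t$ with $\liminf t^{-1}\log P[E_t]\ge-c$, and drifts $d_i(n)$, with the following properties.

a) In a resting batch, all drifts are zero. If $i$ is pushed in direction $s$, then $sd_i(n)\ge u$, and $|d_{i'}(n)|\le\bar u$ for all $i'$.

b) On $E_t$, for all $i$ and all $n\le t/B$,
$$\Big|S_i(nB)-B\sum_{n'\le n}d_i(n')\Big|\le t^{3/4}.$$

*Proof.* Let $W_i(n)$ be the sum of the $n$-th batch of design $i$. Put $\rho_n=1$ in a resting batch, and
$$\rho_n=\exp\big(s\lambda W_i(n)-B\Lambda_i(s\lambda)\big)$$
if $i$ is pushed in direction $s$. By non-anticipation, $E[\rho_n\mid\mathcal F_{n-1}]=1$. Thus $dQ=\prod_{n\le t/B}\rho_n\,dP$ defines a probability measure. Set
$$d_i(n)=B^{-1}E_Q[W_i(n)\mid\mathcal F_{n-1}].$$

In a resting batch the drifts vanish. A pushed design has drift $\Lambda_i'(s\lambda)$. In both cases $E_Q[\log\rho_n\mid\mathcal F_{n-1}]\le Bc$. For any $i'$ and $s'=\pm1$, Jensen's inequality gives
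$$E_Q[s'\lambda W_{i'}(n)-\log\rho_n\mid\mathcal F_{n-1}]\le\log E\big[e^{s'\lambda W_{i'}(n)}\mid\mathcal F_{n-1}\big]=B\Lambda_{i'}(s'\lambda).$$
Hence $s'\lambda d_{i'}(n)\le c+\Lambda_{i'}(s'\lambda)\le\lambda\bar u$. This proves a).

By the Cauchy–Schwarz inequality,
$$E_Q[W_{i'}(n)^2\mid\mathcal F_{n-1}]\le E[\rho_n^2\mid\mathcal F_{n-1}]^{1/2}\,E[W_{i'}(n)^4]^{1/2},$$
which is bounded by a constant. The same is then true of the conditional second moment of $\log\rho_n$.

Center the increments $W_1(n),\dots,W_N(n)$ and $\log\rho_n$ by their conditional $Q$-means. Let $E_t$ be the event that the resulting $N+1$ martingales all stay in $[-t^{3/4},t^{3/4}]$. Doob's inequality gives $Q[E_t]=1-O(t^{-1/2})$. On $E_t$, claim b) holds and $\sum_n\log\rho_n\le ct+t^{3/4}$. Therefore
$$P[E_t]\ge Q[E_t]\exp(-ct-t^{3/4}).\qquad∎$$

Below, phase lengths are rounded to whole batches. This changes the cumulative drifts by $O(1)$.

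**Lemma 4.2.** For every non-anticipating coupling, every non-zero $y\in\mathbb R_+^N$ and every $\eta>0$,
$$\liminf_{t\to\infty}\frac1t\log P\Big[\frac{|S_i(t)|}{t}\ge\frac{u\,y_i}{G(y)}-(\bar u-u)-\eta\ \text{ for all }i\Big]\ge-c .$$

*Proof.* Relabel the designs so that $y_1\ge\dots\ge y_N$. Define $T_{N+1}=0$ and $T_l=y_l+2T_{l+1}$. Then $T_1=G(y)$.

Divide the run into $N$ phases, and give phase $l$ the length
$$t\,\frac{T_l-T_{l+1}}{T_1}=t\,\frac{y_l+T_{l+1}}{T_1}.$$
The time remaining after phase $l$ is $tT_{l+1}/T_1$. During phase $l$, push design $l$ in a direction $s_l$ for which $s_lS_l\ge0$ at the start of the phase. By Lemma 4.1, on $E_t$,
$$\frac{s_lS_l(t)}{t}\ge\frac{u(y_l+T_{l+1})-\bar uT_{l+1}}{T_1}-o(1)\ge\frac{uy_l}{T_1}-(\bar u-u)-o(1),$$
where the $o(1)$ is deterministic. ∎

**Remark 4.1.** Each design is pushed beyond its target by as much as the coupling can take back during all later phases. This is the origin of the weights $1,2,4,\dots$ in (1).

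### 4.2. Determination of the optimal rate

**Theorem 4.1.** Assume (A) and $D\ne\bar\xi$. Every non-anticipating coupling, even one designed for the given means, magnitudes $|\sigma_i|$ and goal, satisfies
$$\liminf_{t\to\infty}\frac1t\log\max_{s\in\{-1,1\}^N}P_t(J,s\sigma)\ge-\Lambda^*(D).$$
If the coupling is unoriented, the same bound holds for $P_t(J,\sigma)$ itself.

*Proof.* There is nothing to prove if $D>\bar\xi$. Otherwise choose $u\in(D,\bar\xi)$, then $\lambda$ with $\Lambda'(\lambda)=u$, and $\kappa\in(1,u/D)$. Let $y\in\mathcal Y$ satisfy $G(y)=D$.

For small $\eta$, we have $uy_i/D-\eta\ge\kappa y_i$ whenever $y_i>0$. By Lemma 4.2 and (6), the event
$$\{|S_i(t)|\ge\kappa ty_i\text{ for all }i\}$$
has probability at least $\exp(-t\Lambda^*(u)-o(t))$.

By Property 2.1 b), this event is covered by the $2^N$ events that a given orientation fails however ties are broken. One of them has at least $2^{-N}$ times its probability. For an unoriented coupling they all have the same probability. Let $u$ decrease to $D$. ∎

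Theorems 3.1 and 4.1 together give the exact rate.

**Corollary 4.1.** Assume (A). For every system and every goal with $D\ne\bar\xi$, the exponent of the sign rule exists and equals $\Lambda^*(D)$. No unoriented non-anticipating coupling, and in particular not independent simulation, has a larger exponent on any of them.

**Corollary 4.2.** Assume (A) and $(2^j-1)\Delta\ne\bar\xi$. Let $\bar P_t=\sup_{\mathcal C(\Delta)}P_t$. Every non-anticipating coupling satisfies
$$\liminf_{t\to\infty}\frac1t\log\bar P_t\ge-\Lambda^*\big((2^j-1)\Delta\big).$$
For the sign rule, the limit exists and equality holds.

*Proof.* For the lower bound, apply Theorem 4.1 to a two-level system. For the sign rule, Properties 2.1 and 2.2 give $\bar P_t\le P[G(|S(t)|)\ge t(2^j-1)\Delta]$, and (3) applies. ∎

**Remark 4.2.** For bounded noise there is a sharp threshold. If $(2^j-1)\Delta>\bar\xi$, the sign rule meets the goal with probability one from some deterministic time on. If $(2^j-1)\Delta<\bar\xi$, no non-anticipating coupling makes $\bar P_t$ decay faster than exponentially.

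**Remark 4.3.** The maximum over orientations cannot be dropped from Theorem 4.1. If all $\sigma_i$ are equal, common random numbers never fail.

## 5. Known signs, feedback and anticipation

### 5.1. Known signs

Common random numbers are usually justified by assuming that all outputs increase with their inputs. Let $\mathcal C^+(\Delta)$ be the subclass of $\mathcal C(\Delta)$ in which all $\sigma_i\ge0$. On this class, the sign rule still guarantees the exponent $\Lambda^*((2^j-1)\Delta)$. Knowledge of the signs can at most double the argument of $\Lambda^*$.

**Theorem 5.1.** Assume (A) and $2(2^j-1)\Delta<\bar\xi$. Every non-anticipating coupling satisfies
$$\liminf_{t\to\infty}\frac1t\log\sup_{\mathcal C^+(\Delta)}P_t\ge-\Lambda^*\big(2(2^j-1)\Delta\big).$$

*Proof.* Suppose that $j=a$. The case $j=b$ is its mirror image. Choose $x>\Delta$ with $u=2(2^j-1)x<\bar\xi$, and $\lambda$ with $\Lambda'(\lambda)=u$.

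Use $j$ phases, phase $l$ having length $t2^{j-l}/(2^j-1)$. At the start of a phase, look for a design that has not yet been pushed and has $S_i\le tx$. If there is one, push it downward during the phase. If there is none, rest until time $t$.

Consider the event $E_t$ of Lemma 4.1, for large $t$.

*Case 1: the policy never rests.* The design pushed in phase $l$ ends with
$$\frac{S_i(t)}t\le x-u\,\frac{2^{j-l}-(2^{j-l}-1)}{2^j-1}+o(1)=-x+o(1)<-\Delta .$$
So there is a set $A$ of $a$ designs with $S_i(t)<-t\Delta$. Take a system with good means $\Delta$ and bad means $0$ in which the designs of $A$ are good. Let $\sigma_i=1$ on $A$ and $\sigma_i=0$ elsewhere. This system fails.

*Case 2: the policy rests from phase $l$ on.* Then $N-l+1\ge N-a+1\ge b$ designs have $S_i>tx$ at that moment, and they end with $S_i(t)>t\Delta$. Let $A'$ consist of $b$ of them. Take a system with good means $\Delta$ and bad means $0$ in which the designs of $A'$ are bad. Let $\sigma_i=1$ on $A'$ and $\sigma_i=0$ elsewhere. This system fails.

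Thus $E_t$ is covered by the failure events of at most $2^{N+1}$ fixed systems of $\mathcal C^+(\Delta)$. Let $x$ decrease to $\Delta$. ∎

### 5.2. Couplings without feedback

A coupling is *memoryless* if the vectors $\xi(n)=(\xi_i(n))_i$ are i.i.d. in $n$.

**Theorem 5.2.** Assume (A) and $j^2\Delta<\bar\xi$. Every memoryless coupling satisfies
$$\liminf_{t\to\infty}t^{-1}\log\bar P_t\ge-\Lambda^*(j^2\Delta).$$

*Proof.* Choose $\lambda$ with $u=\Lambda'(\lambda)>j^2\Delta$, and use the natural filtration with $B=1$. Pushing design $i$ in direction $\pm$ now produces a deterministic drift vector $v_i^\pm$, whose $i$-th coordinate is $\pm u$.

Let $\alpha\in[0,1]^j$. For each $i\le j$, push design $i$ upward for a time $t\alpha_i/j$ and downward for a time $t(1-\alpha_i)/j$. On $E_t$ we have $S(t)/t=x(\alpha)+o(1)$, where
$$x(\alpha)=\frac1j\sum_{i\le j}\big(\alpha_iv_i^++(1-\alpha_i)v_i^-\big).$$

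Take $\alpha$ uniform on the cube. Given the other coordinates of $\alpha$, the variable $x_i(\alpha)$ is uniform on an interval of length $2u/j$. So $|x_i(\alpha)|\le\Delta$ has probability at most $j\Delta/u<1/j$. Hence some $\alpha$ satisfies $|x_i(\alpha)|>\Delta$ for all $i\le j$. Use this $\alpha$.

The vector equal to $\Delta$ on $\{1,\dots,j\}$ and to $0$ elsewhere belongs to $\mathcal Y$ for a suitable two-level system. By Property 2.1 b), for large $t$ the event $E_t$ is covered by the failure events of its $2^N$ orientations. Let $u$ decrease to $j^2\Delta$. ∎

**Remark 5.1.** If $\xi(n)$ and $-\xi(n)$ have the same law, as for jointly normal inputs, then $j^2$ can be replaced by $j$. In that case $v_i^-=-v_i^+$. Ball's plank theorem [1] implies that every real $j\times j$ matrix with unit diagonal maps some vector $\alpha$ with $\sum|\alpha_i|\le1$ to a vector whose coordinates are all at least $1/j$ in absolute value. Apply this to the first $j$ coordinates of the vectors $v_i^+/u$, with $u>j\Delta$. Then push design $i$ in the direction of $\alpha_i$ for a time $t|\alpha_i|$, and rest for the remaining time.

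### 5.3. Comparison of the rates

Non-anticipation cannot be omitted from Corollary 4.2. Fix $t$ so large that $P[|S_i(t)|\ge t\Delta/2]\le1/N$. The complete runs can then be coupled so that these $N$ events are disjoint, as for the mutually exclusive risks of [7]. If $j\ge2$, Property 2.2 shows that no system of $\mathcal C(\Delta)$ fails at time $t$.

For independent simulation, Cramér's theorem gives the worst-case exponent
$$\min_{0\le v\le\Delta}\{a\Lambda^*(v)+b\Lambda^*(\Delta-v)\}\le j\Lambda^*(\Delta).$$
For common random numbers, the worst case has $\sigma_i=1$ on good designs and $\sigma_i=-1$ on bad ones. It fails when the common walk falls below $-t\Delta/2$.

For standard normal noise and $k=m$, the worst-case exponents over $\mathcal C(\Delta)$ are therefore as follows.

| Coupling | Exponent, in units of $\Delta^2/2$ |
|---|---|
| Common random numbers | $1/4$ |
| Independent simulation | $j/2$ |
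| Memoryless and jointly normal | at most $j^2$ |
| Memoryless | at most $j^4$ |
| Best non-anticipating (sign rule) | $(2^j-1)^2$ |

For example, to keep one of the best five designs among the observed best five, the optimal exponent is about 384 times that of independent simulation.

## 6. Regenerative simulation

We now drop the symmetry and the common shape of the noise. Each cycle of design $i$ is generated from a seed $U$, uniform on $(0,1)$. Its length is $Y_i(U)>0$ and its reward is
$$\delta J_iY_i(U)+\sigma_iE[Y_i]\,q_i(U),$$
where $q_i(U)$ has mean zero and variance one. The steady-state performance is $\delta J_i$. Varying $\delta>0$ adds constants to the reward rates, so it scales the gaps and leaves the noise unchanged. We assume:

**(R)** The variables $Y_i(U)$ and $q_i(U)$ have finite moment generating functions near $0$.

The systems of [15, Theorem 6.1], which have bounded reward rates and light-tailed cycle lengths, can be written in this form.

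A coupling is now a joint law of the $N$ sequences of seeds. After $t$ cycles, the classical estimator (total reward over total length) is
$$L_i(t)=\delta J_i+\sigma_i\,\frac{S_i(t)}{t}\,\frac{E[Y_i]}{\bar Y_i(t)},\qquad S_i(t)=\sum_{n\le t}q_i(U_i(n)), \tag{7}$$
where $\bar Y_i(t)$ is the mean of the first $t$ cycle lengths. Empirical means of i.i.d. outputs are the case $Y_i\equiv1$. Let $P_t^\delta(J,\sigma)$ be the failure probability, and let $D=D(J,\sigma)$ be as in Section 2.3.

**Theorem 6.1.** Assume (R).

a) For every $\eta>0$ there is a non-anticipating coupling such that, for all $(J,\sigma)$ and all goals,
$$\liminf_{\delta\to0}\ \liminf_{t\to\infty}\ \frac{-\log P_t^\delta(J,\sigma)}{\delta^2t}\ge(1-\eta)\frac{D^2}2 .$$
The coupling is determined by $N$ and two integers $M$ and $B$, which depend only on $\eta$, $N$ and $q_1,\dots,q_N$.

b) For any non-anticipating couplings, which may depend on $\delta$,
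$$\limsup_{\delta\to0}\ \limsup_{t\to\infty}\ \frac{-\log\max_sP_t^\delta(J,s\sigma)}{\delta^2t}\le\frac{D^2}2 .$$

*Proof.* Fix $\tau\in(0,1/2)$. Let $\Omega_t$ be the event that all the ratios $\bar Y_i(t)/E[Y_i]$ lie in $[1-\tau,1+\tau]$. Chernoff's bound gives
$$P[\Omega_t^c]\le2Ne^{-c_0t}, \tag{8}$$
where $c_0>0$ depends neither on $\delta$ nor on the coupling.

a) We apply the sign rule to the norms of the centered histograms of the seeds.

*Step 1: histograms.* Divide $(0,1)$ into $M\ge2$ equal cells. Write $q_i=\bar q_i+\tilde q_i$, where $\bar q_i$ is the cell average of $q_i$. Choose $M$ so that $\mathrm{Var}\,\tilde q_i(U)\le(\tau/K)^2$ for all $i$.

Let $\mathcal H\subset\mathbb R^M$ be the subspace of vectors with zero sum. Define $\zeta(U)\in\mathcal H$ by
$$\zeta_\ell(U)=\sqrt M\,\big(\mathbf 1\{U\in\text{cell }\ell\}-1/M\big).$$
Then $\|\zeta\|\le\sqrt M$. For $g\in\mathcal H$, the variable $\langle g,\zeta(U)\rangle$ has mean zero and variance $\|g\|^2$. In particular, $\bar q_i=\langle g_i,\zeta\rangle$ for some $g_i\in\mathcal H$ with $\|g_i\|\le1$.

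For a batch of $B$ independent seeds, put $\Xi=B^{-1/2}\sum\zeta(U)$, so that $\|\Xi\|\le\sqrt{BM}$. For a unit vector $e\in\mathcal H$, let $F_e^{-1}$ be the quantile function of $\langle e,\Xi\rangle$. Let $Z$ be standard normal, with distribution function $\Phi$, and define
$$\omega_B=\sup_e\big\|F_e^{-1}(\Phi(Z))-Z\big\|_{L^2}.$$
Then $\omega_B\to0$ as $B\to\infty$. Indeed, for any sequence $e_B$, Lindeberg's theorem gives $F_{e_B}^{-1}(\Phi(Z))\to Z$ almost surely. The second moments all equal one, so the convergence also holds in $L^2$. Choose $B$ with $K\omega_B\le\tau$.

*Step 2: the coupling.* Let $x_i(n)$ be the sum of the vectors $\Xi_i(1),\dots,\Xi_i(n)$ of the first $n$ batches of design $i$. Before batch $n$, let $\pi$ order the designs by decreasing $\|x_i(n-1)\|$. Put
$$p_l=2^{l-1}\varphi_n'\big(\|x_{\pi(l)}(n-1)\|\big),\qquad\varphi_n(x)=\sqrt{x^2+n},$$
and take the signs $\varepsilon_l$ of Lemma 3.1. Let $e_l$ be the direction of $x_{\pi(l)}(n-1)$, or a fixed unit vector if that vector is zero.

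Draw a new standard normal $Z_n$. Draw the $B$ seeds of design $\pi(l)$ from the law of $B$ independent uniform seeds conditioned on
$$\langle e_l,\Xi\rangle=F_{e_l}^{-1}(\Phi(\varepsilon_lZ_n)).$$
The conditioning is elementary, since $\Xi$ takes finitely many values. Given the past, the right side has the law of $\langle e_l,\Xi\rangle$. Each batch therefore consists of independent uniform seeds and is independent of the past, so the coupling is non-anticipating.

*Step 3: the potential.* Let $V_n=G\big((\varphi_{n+1}(\|x_i(n)\|))_i\big)$. The concavity argument behind (4) and (5) applies to vectors. It gives
$$V_n\le V_{n-1}+\Gamma_n+\frac{K(BM+1)}{2\sqrt n},\qquad\Gamma_n=\sum_lp_l\langle e_l,\Xi_{\pi(l)}(n)\rangle .$$
Given the past, $\Gamma_n$ has mean zero and is bounded by $K\sqrt{BM}$. It is within $K\omega_B$ of $(\sum_l\varepsilon_lp_l)Z_n$ in $L^2$, so its variance is at most $(1+\tau)^2$. Hence there is a deterministic constant $C$ with
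$$\log E[e^{\lambda\Gamma_n}\mid\mathcal F_{n-1}]\le\tfrac12(1+\tau)^2\lambda^2+C\lambda^3\qquad(0\le\lambda\le1).$$
Let $\nu=t/B$. Chernoff's bound with $\lambda=(1-2\tau)\delta D\sqrt B/(1+\tau)^2$ gives, for small $\delta$,
$$\limsup_{t\to\infty}\frac1t\log P\big[\sqrt B\,V_\nu\ge(1-2\tau)\delta Dt\big]\le-\frac{(1-2\tau)^2}{(1+\tau)^2}\frac{\delta^2D^2}2+O(\delta^3). \tag{9}$$

*Step 4: the residuals.* Let $\tilde S_i(t)=\sum_{n\le t}\tilde q_i(U_i(n))$. Chernoff's bound with parameter $\delta DK/\tau$ gives
$$P\big[|\tilde S_i(t)|\ge\tau\delta Dt/K\big]\le2\exp\big(-t(\delta^2D^2/2-O(\delta^3))\big). \tag{10}$$

Suppose that the goal is missed on $\Omega_t$. Property 2.1 a), applied to $L_i(t)/\delta$, gives $G(|S(t)|)\ge(1-\tau)\delta Dt$. On the other hand,
$$|S_i(t)|\le\sqrt B\,\|x_i(\nu)\|+|\tilde S_i(t)| .$$
If none of the events in (10) occurs, this yields $G(|S(t)|)\le\sqrt B\,V_\nu+\tau\delta Dt$, so the event in (9) occurs. Combining (8), (9) and (10), with $\tau$ small in terms of $\eta$, proves a).

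b) Let $y\in\mathcal Y$ satisfy $G(y)=D$. Apply Lemma 4.2 to $\xi_i(n)=q_i(U_i(n))$, with $\lambda=(1+3\tau)\delta D$. These variables have variance one, so
$$u=\lambda+O(\delta^2),\qquad\bar u=\lambda+O(\delta^2),\qquad c=\lambda^2/2+O(\delta^3).$$
The constants do not depend on the coupling or on its batch size. For small $\delta$, the event
$$\{|S_i(t)|\ge(1+2\tau)\delta ty_i\text{ for all }i\}$$
therefore has probability at least $\exp(-ct-o(t))$. For small $\delta$ we also have $c<c_0$. By (8), the same lower bound then holds for the intersection of this event with $\Omega_t$.

On this intersection, (7) and Property 2.1 b), with $\kappa=(1+2\tau)/(1+\tau)$, show that one of the $2^N$ orientations fails. The quantity in b) is thus at most $(1+3\tau)^2D^2/2$. Let $\tau\to0$. ∎

**Remark 6.1.** For a two-level system, $D^2/2=(2^j-1)^2\Delta^2/2$. The growth like $4^j$ therefore persists for general light-tailed regenerative systems when the gaps are small. Theorem 6.1 does not determine the optimal exponent at a fixed gap, and the batch size that it uses may be large.

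## 7. Conclusion

For symmetric i.i.d. noise with all exponential moments and coefficients of unknown sign, we determined how far a non-anticipating coupling can improve the exponential convergence of ordinal comparison. Apart from one boundary value, a slack $j$ in the goal is worth exactly a multiplication of the gap by $2^j-1$. Feedback between common and antithetic inputs attains this factor, whereas memoryless couplings achieve at most $j^2$. The same factor governs light-tailed regenerative simulation in the limit of small gaps.

Two questions remain. When the signs of the coefficients are known, we have located the best factor only between $2^j-1$ and $2(2^j-1)$. For asymmetric or dissimilar noises, the optimal exponent at a fixed gap is still to be found.
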